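# Conflicts between few predictors and few variables in probabilistic Boolean networks that represent dynamic Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary dynamic Bayesian network (DBN) can be converted into an equivalent probabilistic Boolean network (PBN) in many ways. Lähdesmäki et al., who gave the conversion, proposed two ways to improve its output: use few predictor functions, or use few variables in each predictor. We show that these aims can conflict as strongly as possible, up to a constant factor. For every $q\ge37$ we construct a conditional probability table with $q$ parents that is represented by two predictors, and by at most 30 predictors that each omit one parent. It can also be represented by predictors that each omit two parents, but then more than $2^{q-32}$ are necessary. No such representation ever needs more than $2^q+1$. Omitting one parent is never this costly: if it is possible at all for a table that has a representation by $m$ predictors, then $4q^2(m+q)^2$ predictors suffice. The exponential lower bound persists for tables with all entries in $[1/8,7/8]$. These bounds concern exact representation without auxiliary nodes.

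**Keywords:** Gene regulatory networks; Probabilistic Boolean networks; Dynamic Bayesian networks; Lower bounds

## 1. Introduction

Discrete models of gene regulation describe how the next state of a gene depends on the present states of its regulators. DBNs [1] record this dependence in a conditional probability table (CPT). PBNs [2], which extend Boolean networks [3], express it as a random choice among logical rules called predictors. The second description is most informative when the rules are few and each involves few genes.

Lähdesmäki, Hautaniemi, Shmulevich and Yli-Harja [4] proved that every binary CPT is realized by a PBN node. For a node with $q$ parents, their construction uses at most $2^q+1$ predictors, each of which may read every parent. In Section 3.2 of [4] they discuss reducing the number of variables in the predictors and reducing the number of predictors. They treat the two goals separately.

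The second goal has since received most of the attention. There are algorithms for sparse PBNs [5,6], and Fok, Wong and Ching [6] derive lower bounds from the transition probabilities. For a single node, the problem is to generate given numbers as subset sums [7,8]. These studies do not limit the variables that a predictor reads, and without such a limit a CPT with two distinct entries needs at most three predictors. The objects behind the first goal appear as mixtures over subsets of parents [9] and, without normalization, as conical juntas [10]. We know of no earlier study of how many predictors the first goal can cost.

In this paper we determine the worst case up to a constant factor. Let $m_k(p)$ be the least number of predictors of at most $k$ variables that represent the CPT $p$ exactly. For every $q\ge37$ we construct a CPT with entries $0$ and $1/500$ such that

$$m_q(p)=2,\qquad m_{q-1}(p)\le30,\qquad 2^{q-32}<m_{q-2}(p)\le2^q+1 .$$

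Thus minimizing the number of variables can undo essentially the whole gain of minimizing the number of predictors. The jump cannot come earlier, since $m_{q-1}(p)$, when finite, is polynomially bounded in $q$ and $m_q(p)$.

The proofs rest on a geometric distinction. Omitting one variable leads to a flow problem on the edges of the Boolean cube, whereas omitting two leads to a covering problem with squares. We show that squares can simulate an exponentially long chain of doublings. The distinction resembles that between two-way and three-way transportation problems, the latter being universal by a theorem of De Loera and Onn [11]. Forcing very large coefficients in low-degree certificates is also a known idea [12], as is the use of geometric progressions as hard instances for subset-sum generation [7,8]. Here the table has only two values, so the progression must be forced by the shape of its support. The doubling chain must also occupy a constant fraction of the cube, and for this we use snake-in-the-box codes [13].

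Section 2 fixes the notation. Sections 3 and 4 treat predictors that omit one and two variables, respectively. Section 5 considers positive tables and predictors with a bounded number of variables. Section 6 discusses consequences and limitations.

## 2. Network models

Let $\mathbb B=\{0,1\}$. A *face* of $\mathbb B^n$ is obtained by fixing some coordinates, and the free coordinates are its *directions*. Faces with zero, one and two directions are *points*, *edges* and *squares*. The distance between two faces is the least Hamming distance between their elements. Logarithms are to base two.

### 2.1. Tables and their representations

As in [4], we consider binary DBNs whose transition arcs join consecutive time slices. A node with $q$ parents has a CPT $p:\mathbb B^q\to[0,1]$, where $p(x)$ is the probability that the node is next in state one, given the parent values $x$. A PBN node with Boolean predictors $f_1,\dots,f_\ell$ and selection probabilities $c_1,\dots,c_\ell$ has this CPT exactly when

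$$p=\sum_{j=1}^{\ell}c_jf_j,\qquad c_j>0,\qquad\sum_{j=1}^{\ell}c_j=1. \tag{1}$$

We call Eq. (1) a *representation* of $p$. A function *omits* a variable if it does not depend on it; otherwise the variable is *essential*. The *arity* of a representation is the largest number of essential variables of a predictor.

Thus $m_k(p)$ is the least $\ell$ among representations of arity at most $k$, and it is infinite if there are none. We write $k(p)$ for the least possible arity. By Carathéodory's theorem in $\mathbb R^{2^q}$,

$$m_k(p)\le2^q+1\qquad\text{whenever }k\ge k(p). \tag{2}$$

Eq. (1) also holds for each node of a dependent PBN, with its marginal selection probabilities. Our lower bounds therefore apply to dependent PBNs too. Allowing predictors to read genes other than the parents does not help, because those genes can be fixed to zero in Eq. (1).

### 2.2. Grouping the predictors

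Grouping predictors by the variables they read shows that a representation of arity at most $k$ gives

$$p=\sum_{|J|=k}g_J,\qquad0\le g_J\le b_J,\qquad\sum_Jb_J\le1, \tag{3}$$

where $g_J$ depends only on the variables in $J$ and $b_J$ is a constant.

Conversely, suppose that Eq. (3) holds. Apply the construction of [4] to each $g_J/b_J$ with $b_J>0$, and give any remaining probability to the zero function. This yields a representation of arity at most $k$.

### 2.3. Binary expansion

Let $W\ge1$ be an integer and $s=\lfloor\log W\rfloor$. The $s+1$ positive numbers

$$1,\ 2,\ \dots,\ 2^{s-1},\ W-2^s+1$$

sum to $W$, and every integer between $0$ and $W$ is the sum of a subset of them. Fix one subset for each such integer.

Suppose that $b_J=W/\Delta$ for an integer $\Delta$, and that $\Delta g_J$ is integer-valued. For each listed number, take the predictor that equals one when that number belongs to the subset chosen for $\Delta g_J(x)$. This expresses $g_J$ by at most $1+\log\Delta$ predictors on the variables $J$, with total probability $b_J$.

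## 3. Predictors that omit one variable

Fix a CPT $p$ with $k(p)\le q-1$ and a representation $p=\sum_{j=1}^mc_jf_j$ with $m=m_q(p)$. Put $r=m+q$. By Eq. (2), $r\le2^{q+1}$.

### 3.1. A representation as a flow

For probability vectors $a\in\mathbb R^m$ and $b\in\mathbb R^q$, put $p_a=\sum_ja_jf_j$. Call $(a,b)$ *feasible* if the edges of $\mathbb B^q$ have weights $\varphi(e)\ge0$ such that

$$\sum_{e\ni x}\varphi(e)=p_a(x)\ \text{ for all }x,\qquad\varphi(e)\le b_i\ \text{ for all }e\text{ of direction }i. \tag{4}$$

A function that omits $x_i$ is the same as a weighting of the edges of direction $i$. Hence Eq. (4) is Eq. (3) for $p_a$ with $k=q-1$. In particular, $(c,b)$ is feasible for some $b$.

Let $E$ and $O$ be the sets of vertices of even and odd Hamming weight. Form a flow network as follows. Join a source to each $x\in E$, and each $x\in O$ to a sink, with capacity $p_a(x)$. Orient each edge of direction $i$ from $E$ to $O$, with capacity $b_i$. Eq. (4) asks for a flow that saturates all source and sink arcs.

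Write $p_a(U)=\sum_{x\in U}p_a(x)$. By the max-flow min-cut theorem [14], such a flow exists exactly when $p_a(E)=p_a(O)$ and

$$p_a(U)\le p_a(U')+\sum_{i=1}^qn_i(U,U')\,b_i\qquad\text{for all }U\subseteq E,\ U'\subseteq O.$$

Here $n_i(U,U')$ counts the edges of direction $i$ between $U$ and $O\setminus U'$. The feasible pairs therefore form a polytope in $\mathbb R^r$, defined by constraints whose coefficients and right-hand sides are integers of absolute value at most $2^q$.

### 3.2. A flow as a short representation

Let $(a,b)$ be a vertex of this polytope. By Cramer's rule, its coordinates have a common denominator

$$\Delta\le r!\,2^{qr}\le2^{r(2q+1)}.$$

All capacities are then multiples of $1/\Delta$. A network with integer capacities has an integer maximum flow [14], so $\varphi$ can be chosen with values in multiples of $1/\Delta$. Applying Section 2.3 in each direction represents $p_a$ with arity at most $q-1$ and with at most

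$$q\bigl(1+r(2q+1)\bigr)\le4q^2r$$

predictors.

The polytope has dimension less than $r$, so the feasible pair $(c,b)$ is a convex combination of at most $r$ vertices. Since $p_a$ is linear in $a$, the same combination of their representations represents $p_c=p$. We have proved the following.

**Theorem 1.** *If a CPT $p$ with $q$ parents has a representation of arity at most $q-1$, then*

$$m_{q-1}(p)\le4q^2\bigl(m_q(p)+q\bigr)^2.$$

**Example 2.** Let $p(x)=(x_1+x_2+x_3)/3$. A representation with two predictors must have selection probabilities $1/3$ and $2/3$. The predictors are then forced to be parity and majority, and both read all three parents. The predictors $x_1,x_2,x_3$ give a representation of arity one. Hence $m_3(p)=2$ and $m_2(p)=m_1(p)=3$, so even one omitted variable can cost something.

## 4. Predictors that omit two variables

The support of a predictor that omits two variables is a disjoint union of parallel squares. We shall construct a set that can be covered uniformly by its squares in only one way, with weights of exponentially many different magnitudes. It is convenient to allow selected points and edges at first, and to remove them afterwards.

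A *system* is a pair $(G,\mathcal F)$, where $G$ is a subset of a Boolean cube and $\mathcal F$ is a family of points, edges and squares contained in $G$. We require that $\mathcal F$ include **every** square contained in $G$. A *cover* is a function $w:\mathcal F\to[0,\infty)$ satisfying

$$\sum_{F\in\mathcal F:\ x\in F}w(F)=1\qquad\text{for all }x\in G. \tag{5}$$

### 4.1. A long induced path

Abbott and Katchalski [13] proved that, for $n\ge8$, the cube $\mathbb B^n$ contains an induced cycle with at least $77\cdot2^{n-8}$ vertices. It therefore contains an induced path $v_0,\dots,v_N$ with $N=2^{n-2}$.

In $\mathbb B^7$, put $u_i=1^i0^{7-i}$ and $u_{7+i}=0^i1^{7-i}$ for $0\le i\le6$. These vertices form an induced cycle of length 14.

Define $y_0,\dots,y_{7N}\in\mathbb B^7\times\mathbb B^n$ by starting at $y_0=(u_0,v_0)$. To pass from $y_j$ to $y_{j+1}$, advance the second component along the path if $j\equiv3\pmod7$. Otherwise advance the first component along the cycle.

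For a fixed second component $v_t$, the first components form an arc of at most seven vertices of the cycle. The arcs for $v_t$ and $v_{t+1}$ share only their common endpoint. Since the cycle and the path are induced, $y_0,\dots,y_{7N}$ is an induced path as well.

We call the $n$ coordinates of the second component *high*. All other coordinates, including those added below, are *low*.

### 4.2. A chain of doublings

Name the vertices of $\mathbb B^2$ as $A=00$, $B=01$, $C=11$ and $D=10$. Define the layers $L_j\subseteq\mathbb B^2$ by Table 1, and put

$$G=\bigcup_{j=0}^{7N}L_j\times\{y_j\}.$$

**Table 1.** The layers of $G$.

| $j \bmod 7$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $L_j$ | $A,B,C,D$ | $A,C$ | $A,B,C$ | $A,D$ | $A,D$ | $D$ | $D$ |

Within *stage* $t$, where $0\le t<N$, write $A_i=(A,y_{7t+i})$ for $0\le i\le7$, and similarly for $B,C,D$. Thus $D_7$ in one stage is $D_0$ in the next.

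A square in a product of two cubes is either a square times a point or an edge times an edge. The induced path contains no square. A layer is a square only when $j\equiv0$, and consecutive layers share an edge only at residues 3 and 4. The squares in $G$ are therefore exactly

$$S_t=\mathbb B^2\times\{y_{7t}\}\quad(0\le t\le N),\qquad T_t=\{A_3,D_3,A_4,D_4\}\quad(0\le t<N).$$

Let $\mathcal F$ consist of these squares and the following faces:

- in every stage, the ten edges of the paths $A_0A_1A_2A_3$, $\ C_0C_1C_2B_2A_2$ and $D_4D_5D_6D_7$;
- in every stage, the points $B_0$, $D_3$ and $A_4$;
- in stage 0 only, the point $D_0$.

Let $w$ be a cover and put $s=w(S_t)$. Eq. (5) at $A_0,A_1$ and at $C_0,C_1,C_2,B_2$ forces weight $s$ on both $A_1A_2$ and $B_2A_2$. The equation at $A_2$ then gives $w(A_2A_3)=1-2s$, and the equation at $A_3$ gives $w(T_t)=2s$. The remaining equations give the other weights in Table 2.

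**Table 2.** The forced weights in stage $t$, where $s=w(S_t)$.

| Faces | Weights, in order |
|---|---|
| Edges of $A_0A_1A_2A_3$ | $1-s,\ s,\ 1-2s$ |
| Edges of $C_0C_1C_2B_2A_2$ | $1-s,\ s,\ 1-s,\ s$ |
| Square $T_t$ | $2s$ |
| Edges of $D_4D_5D_6D_7$ | $1-2s,\ 2s,\ 1-2s$ |
| Points $B_0,\ D_3,\ A_4$ | $1-s,\ 1-2s,\ 1-2s$ |
| Point $D_0$ (stage 0 only) | $1-s$ |

The equation at $D_7$ now gives $w(S_{t+1})=2w(S_t)$. The vertex $(A,y_{7N})$ lies in no member of $\mathcal F$ except $S_N$, so $w(S_N)=1$. Consequently,

$$w(S_t)=2^{t-N},\qquad w(T_t)=2^{t+1-N}. \tag{6}$$

With these values, $s\le1/2$ in every stage. All weights in Table 2 are then nonnegative, and they satisfy Eq. (5) at every vertex. Hence $(G,\mathcal F)$ has exactly one cover.

Three further properties can be read from the construction. The points in $\mathcal F$ are pairwise at distance at least two. Every edge in $\mathcal F$ has one of the nine low directions. No edge in $\mathcal F$ is a side of a square in $G$.

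### 4.3. Replacing points and edges by squares

We next describe an operation on any system $(G,\mathcal F)$ that has a unique cover $w$. Let $\mathcal M_1,\dots,\mathcal M_\rho$ be disjoint families of points or edges from $\mathcal F$. Suppose that the faces within each family are pairwise at distance at least two.

In $\mathbb B^3\times\mathbb B^\rho$, join the *poles* $(000,0)$ and $(111,0)$ by $\rho$ paths. Path $i$ is

$$(000,0),\ (000,e_i),\ (100,e_i),\ (110,e_i),\ (111,e_i),\ (111,0),$$

where $e_i$ is the $i$th unit vector. The union $\Theta$ of these paths is an induced subgraph and contains no square.

Form $G'$ by placing a copy of $G$ over each pole, and a copy of the union of the faces of $\mathcal M_i$ over each inner vertex of path $i$. Let $\mathcal F'$ consist of:

- $F\times\{y\}$, where $y$ is a pole and $F\in\mathcal F$ belongs to no $\mathcal M_i$;
- $F\times e$, where $F\in\mathcal M_i$ and $e$ is an edge of path $i$.

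We check that $\mathcal F'$ includes every square in $G'$. Such a square projects to a vertex or an edge of $\Theta$. By the distance condition, the set over an inner vertex of path $i$ contains no square, and its only edges are members of $\mathcal M_i$. A square that projects to a vertex is therefore a square of $G$ over a pole. Every edge of $\Theta$ has an inner endpoint, so a square that projects to an edge is of the second listed kind. Thus $(G',\mathcal F')$ is a system.

For $F\in\mathcal M_i$, Eq. (5) over the inner vertices forces the five faces $F\times e$ to have weights

$$\alpha,\ 1-\alpha,\ \alpha,\ 1-\alpha,\ \alpha$$

for some $\alpha$. Over either pole, the equations are exactly those of $(G,\mathcal F)$, with $\alpha$ in the role of $w(F)$. Hence $\alpha=w(F)$, and the faces of the first kind keep their old weights. These values do give a cover, since $0\le w\le1$. So $(G',\mathcal F')$ also has a unique cover.

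We apply this operation twice to the system of Section 4.2.

First take $\rho=1$, with $\mathcal M_1$ the family of all points in $\mathcal F$. This adds four coordinates. The new family contains no points, and its squares are the two copies of each $S_t$ and $T_t$, which are pairwise disjoint. Its edges have directions among the 13 low coordinates, and none is a side of a square.

Next take $\rho=13$, with $\mathcal M_i$ consisting of the edges of this family in the $i$th low direction. Two parallel edges at distance one would be sides of a square, so the distance condition holds. This adds 16 coordinates.

The result is a set $Z\subseteq\mathbb B^q$, where $q=n+29$, whose family of faces consists of exactly the squares contained in $Z$. It has the following properties.

**(a)** $Z$ has a unique cover $w$ by squares, and each number $2^{t-N}$, $0\le t\le N$, occurs as a weight.

**(b)** Every square in $Z$ has two low directions, except for the copies of the $T_t$. A copy of $T_t$ has one low direction and weight $2^{t+1-N}$.

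**(c)** $Z$ contains no three-dimensional face.

For (c), project such a face to the graph $\Theta$ of the second application. If it projected to an edge, there would be a square over an inner vertex. If it projected to a vertex, the set obtained in the first application would contain two intersecting squares. Both are impossible.

### 4.4. The conditional probability table

Define

$$p=\frac1{500}\,\mathbf 1_Z .$$

The predictors $\mathbf 1_Z$ and $0$ represent $p$. One predictor cannot, so $m_q(p)=2$.

*Arity $q-1$.* By (b), every square of $Z$ can be split into two parallel edges of a low direction. Giving both edges the weight of the square, and adding over all squares, yields a fractional perfect matching of $Z$ in low directions. The cube is bipartite, so integrality of flows gives a perfect matching of $Z$ in low directions.

For each of the 29 low directions, take the indicator of the union of the matching edges in that direction, with probability $1/500$. Give the remaining probability to the zero function. Hence $m_{q-1}(p)\le30$.

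*Existence at arity $q-2$.* For a pair $P$ of directions, let $\mu_P$ be the largest weight of a square with directions $P$, or zero if there is none. Parallel squares are disjoint, so

$$\frac1{500}\sum_{Q\text{ with directions }P}w(Q)\,\mathbf 1_Q$$

omits both variables in $P$ and is at most $\mu_P/500$. These functions sum to $p$. By (b),

$$\sum_P\mu_P\le\binom{29}{2}+\sum_{t=0}^{N-1}2^{t+1-N}<408<500 .$$

Thus Eq. (3) holds with $k=q-2$.

In any representation, every predictor vanishes outside $Z$. By (c), a nonzero predictor cannot omit three variables, so $k(p)=q-2$.

All parents are essential. If $p$ omitted $x_i$, any square of $Z$ without direction $i$ would extend to a three-dimensional face in $Z$. Such a square exists for every $i$, because a copy of $S_0$ and a square made from the edge $A_0A_1$ have disjoint pairs of directions.

*The lower bound.* Let $p=\sum_{j=1}^{\ell}c_jf_j$ have arity $q-2$. For each $j$, choose a pair $P_j$ of variables omitted by $f_j$. The support of $f_j$ is partitioned into squares of $Z$ with directions $P_j$. Therefore

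$$Q\longmapsto500\sum_{j:\ Q\text{ belongs to the partition for }f_j}c_j$$

is a cover of $Z$, and by (a) it equals $w$. It follows that each number $\sigma_t=2^{t-N}/500$ can be written as $\sum_{j\in I_t}c_j$ for some index set $I_t$. Since $j\in I_t$ implies $c_j\le\sigma_t$,

$$N+1=\sum_{t=0}^N\sum_{j\in I_t}\frac{c_j}{\sigma_t}\le\sum_{j=1}^{\ell}\ \sum_{t:\ \sigma_t\ge c_j}\frac{c_j}{\sigma_t}\le2\ell .$$

The last step holds because each inner sum is a geometric series with ratio $1/2$ and first term at most one. As $N=2^{q-31}$, we arrive at the main result.

**Theorem 3.** *For every $q\ge37$ there is a CPT $p$ with $q$ essential parents and entries in $\{0,1/500\}$ such that $k(p)=q-2$ and*

$$m_q(p)=2,\qquad m_{q-1}(p)\le30,\qquad m_{q-2}(p)>2^{q-32}.$$

*By Eq. (2), the last bound is optimal up to a constant factor.*

## 5. Extensions

### 5.1. Tables without extreme probabilities

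The proof of Theorem 3 uses the zeros of the table, but the conclusion does not require them. Let $p$ be the table just constructed. Add four parents $z_1,\dots,z_4$ and put $\pi=z_1\oplus z_2\oplus z_3\oplus z_4$.

Let $R_1,\dots,R_4$ be the pairs $\{z_1,z_2\}$, $\{z_2,z_3\}$, $\{z_3,z_4\}$ and $\{z_4,z_1\}$. Let $h_i$ be the parity of the $q+2$ variables outside $R_i$, complemented when $i=4$. Then $h_1\oplus h_2\oplus h_3\oplus h_4=1$, so the real sum of the $h_i$ is always 1 or 3.

Let $\tilde p(x,z)$ equal $p(x)$ when $\pi=0$ and $1-p(x)$ when $\pi=1$. Define

$$p'=\tfrac12\,\tilde p+\tfrac18\,(h_1+h_2+h_3+h_4).$$

Its entries lie in $[1/8,7/8]$. Every representation $p=\sum_jc_jf_j$ gives

$$p'=\sum_j\frac{c_j}{2}\,(f_j\oplus\pi)+\frac18\sum_{i=1}^4h_i. \tag{7}$$

If each $f_j$ omits $d\le2$ variables, so does each predictor in Eq. (7).

For the converse, take $(x,z)$ uniformly at random and define the affine functionals

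$$\lambda_0(g)=\mathbb E\bigl[(2g-1)(2\pi-1)\mid x\notin Z\bigr],\qquad\lambda_i(g)=\mathbb E\bigl[(2g-1)(2h_i-1)\bigr]\quad(1\le i\le4).$$

Each is at most one on Boolean functions. If $g$ omits a $z$-variable, then $\lambda_0(g)=0$. If it omits a variable outside $R_i$, then $\lambda_i(g)=0$. Hence, for a Boolean $g$ that omits at least two variables, at most one of the five functionals is nonzero. In particular, their sum is at most one.

Applying Eq. (7) to a representation of $p$ of arity $q-2$ shows that $\lambda_0(p')=1/2$ and $\lambda_i(p')=1/8$ for $1\le i\le4$. These values sum to one. In any representation of $p'$ of arity at most $q+2$, each predictor must therefore have one functional equal to one and the other four equal to zero.

For $i\ge1$, the predictors with $\lambda_i=1$ equal $h_i$, and their total probability is $\lambda_i(p')=1/8$. This also shows that $k(p')=q+2$. The remaining predictors have weighted sum $\tilde p/2$. They have $\lambda_0=1$, so they omit no $z$-variable and must omit two $x$-variables. Setting $z=0$ and doubling their probabilities gives a representation of $p$ of arity at most $q-2$.

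Renaming $q+4$ as $q$ gives the following statement.

**Theorem 4.** *For every $q\ge41$ there is a CPT $p'$ with $q$ parents and all entries in $[1/8,7/8]$ such that $k(p')=q-2$ and*

$$m_q(p')\le6,\qquad m_{q-1}(p')\le34,\qquad m_{q-2}(p')>2^{q-36}.$$

### 5.2. Predictors with a bounded number of variables

For a table with $V$ distinct entries, the construction of [4] uses at most $V+1$ predictors. Theorem 3 shows that no bound in terms of $V$ alone holds at the least arity. For fixed arity such a bound does hold. We obtain it by applying the influence argument of Nisan and Szegedy [15] to the indicators of the level sets, which are also used by Filmus [16].

Let $p$ have $V\ge2$ distinct entries and $k(p)\le k$. After fixing any inessential parents, assume that all $q$ parents are essential. As a multilinear polynomial, $p$ has degree at most $k$. The indicator of each value $v$,

$$I_v=\prod_{v'\ne v}\frac{p-v'}{v-v'},$$

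thus has degree at most $k(V-1)$. Let $x$ be uniform, and let $x^i$ be $x$ with bit $i$ flipped. Parseval's identity gives

$$\sum_i\Pr\{I_v(x)\ne I_v(x^i)\}=4\sum_J|J|\,\widehat{I_v}(J)^2\le4k(V-1)\Pr\{p(x)=v\}.$$

A change of $p$ changes exactly two indicators. Summing over $v$ therefore yields

$$\sum_i\Pr\{p(x)\ne p(x^i)\}\le2k(V-1).$$

The discrete derivative of $p$ in direction $i$ is a nonzero multilinear polynomial of degree at most $k-1$. Such a polynomial is nonzero on at least a $2^{1-k}$ fraction of the cube [15]. Hence $q\le k2^k(V-1)$.

All predictors of at most $k$ variables lie in a space of dimension $\sum_{i\le k}\binom qi\le(q+1)^k$. Carathéodory's theorem now gives $m_k(p)\le(q+1)^k+1$.

For a lower bound, take the uniform mixture of the $\binom qk$ conjunctions of $k$ distinct parents. It has $V=q-k+2$ values and $\binom qk$ monomials of degree $k$. A predictor of at most $k$ variables contributes at most one such monomial. This proves our last result.

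**Theorem 5.** *Let $k\ge1$ and $V\ge2$. Every CPT $p$ with $V$ distinct entries and $k(p)\le k$ satisfies*

$$m_k(p)\le\bigl(k2^k(V-1)+1\bigr)^k+1,$$

*and some such CPT has $m_k(p)=\binom{V+k-2}{k}$. For fixed $k$, the worst case is therefore $\Theta(V^k)$.*

## 6. Discussion

Eq. (3) is a linear program whose size is polynomial in the size of the table. The least arity of a rational CPT can thus be computed efficiently. Theorem 3 shows, however, that every conversion which attains it must sometimes return $\Omega(2^q)$ predictors for a table that needs only two. The bound covers all representations, so simplifying the Boolean expressions afterwards cannot help.

The same example limits the use of PBNs as compact storage for CPTs, suggested in Section 6.1 of [4]. At the least arity, its truth tables take $\Omega(4^q)$ bits, although the CPT is specified by $2^q$ bits. Since $\sigma_0$ is a sum of selection probabilities, one of those probabilities is also smaller than $2^{-2^{q-31}}$.

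The lower bound depends on the nonnegativity of probabilities, and counting monomials as in Section 5.2 could not give it. To see this, group the monomials of $\mathbf 1_Z$ by a pair of variables that they omit. Each group is an integer-valued function bounded by $4^q$ in absolute value. Binary expansion then writes $p$ as a signed combination of only $O(q^3)$ predictors of at most $q-2$ variables.

The lower bounds have two limitations. First, we have not optimized the constants, so Theorems 3 and 4 say little about nodes with few regulators. Second, exactness matters. Suppose that an error $\eta\in(0,1)$ is allowed in each entry. In Eq. (3) with $k=q-2$, round every $g_J$ and $b_J$ down to a multiple of $1/\lceil q^2/\eta\rceil$. Section 2.3 then gives $O(q^2\log(q/\eta))$ predictors. Allowing a small error is thus a practical way to avoid the conflict.

Our examples have least arity exactly $q-2$. It remains open whether $m_{q-2}(p)$ can be exponential in $q$ when $m_q(p)$ is bounded and $k(p)\le q/2$.
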